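# What Are S Switches Worth? Evaluating Arbitrary Strategies from Rare Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the loss of the best strategy with $S$ switches can be estimated in a $K$-armed adversarial bandit, by a base algorithm that receives a fraction $1/\rho$ of the $T$ rounds. When the master calls the base independently in each round, the optimal error is $\tilde\Theta(\sqrt{S\rho KT})$. We then give a master that calls the base in bursts, with no larger probability per round, and achieves $\tilde O(\sqrt{(S+\rho)KT})$ for all $S$ at once. This rate is optimal. The guarantee allows an arbitrarily small constant relative slack in $S$, and we prove that slack is necessary: already with logarithmically many arms, estimation at exactly $S$ switches is harder by a polynomial factor.

## 1 Introduction

In adversarial bandits, an agent is often compared with the best sequence of arms that switches at most $S$ times. The loss $L_S$ of this sequence, as a function of $S$, shows how much there is to gain from tracking a changing environment. A regret bound does not reveal this function, since the agent may do much better than the comparator.

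The regret problem is well understood. EXP3.S achieves $\tilde O(\sqrt{SKT})$ for known $S$ (Auer et al., 2002). For unknown $S$, this rate is impossible against adaptive adversaries (Marinov and Zimmert, 2021) and attainable against oblivious ones (Zhang, 2026). Kim and Yun (2025) let a master choose, in every round, among bases tuned to a geometric grid of values of $S$. Their bound contains the term $\sqrt{S\rho KT}$, where $\rho$ bounds the inverse probability of calling the relevant base. The product $S\rho$ arises because importance weighting multiplies the variance by $\rho$ on each segment of the comparator.

To compare two candidate values of $S$, however, one needs only the values $L_S$, and not the strategies that attain them. This suggests a question. *Must a rarely called base pay the product $S\rho$ merely to find out what $S$ switches are worth?*

We give three answers.

1. If the calls are independent, the product is unavoidable.
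2. If the calls may be correlated, the product becomes the sum $S+\rho$, which is optimal. Here $S$ is resolved up to a factor $1+\theta$ for any fixed $\theta>0$, which can be much finer than the master's grid.
3. If $S$ must be resolved exactly, the sum rate is impossible, even for $K=\lceil\ln T\rceil$.

The closest earlier work concerns testing unions of intervals, which corresponds to two arms with complementary binary losses. Kearns and Ron (1998) introduced slack in the number of intervals, and Balcan et al. (2012) gave a tester without slack. Blum and Hu (2018) estimate the distance to the class within $\varepsilon$ by sampling windows. They use $\tilde O(\varepsilon^{-3}\theta^{-3}+\varepsilon^{-4}\theta^{-1})$ queries with slack $\theta$, and $\tilde O(\varepsilon^{-6})$ without it. For error $\varepsilon T$ above the unavoidable level $\tilde\Theta(\sqrt{SKT})$, our bounds are $\tilde O(K\varepsilon^{-2}\theta^{-1})$ and $\tilde O(K\varepsilon^{-3})$ for any number of arms, although our logarithms depend on $T$. Kong et al. (2020) showed that evaluation can be easier than learning in stochastic contextual bandits.

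Our algorithm uses the multilevel Monte Carlo principle (Giles, 2008). Random multiscale schedules also appear in non-stationary stochastic bandits (Auer et al., 2019; Wei and Luo, 2021). Our first lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011), with priors related to the dual polynomial for OR (Špalek, 2008). Our last one encodes a repeatedly nested expectation (see Syed and Wang, 2023) and amplifies hardness recursively, in the spirit of Andoni et al. (2010).

## 2 Problem Statement

Let $K,T\ge2$. An oblivious adversary fixes a loss table $l\in[0,1]^{T\times K}$. For a table $x$ and an arm sequence $\kappa$, write $x(\kappa)=\sum_t x_t(\kappa_t)$, and let $\mathrm{sw}(\kappa)$ be the number of switches of $\kappa$. For real $s\ge0$, define
$$L_s(x)=\min\{x(\kappa):\kappa\in[K]^T,\ \mathrm{sw}(\kappa)\le s\},\qquad L_s=L_s(l).$$

The rounds pass once, in order. In each round the master may call the base, which then pulls one arm and observes its loss. We call this a *probe*. All decisions may be randomized and may depend on earlier probes and their outcomes. At the end, the algorithm outputs $\hat L_S\in[0,T]$ for $S\in[T-1]$.

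For $\rho\ge1$, an algorithm has *share $1/\rho$* if it makes at most $T/\rho$ probes in expectation on every table. It is *$\rho$-diffuse* if, given any history of probes and outcomes, it probes the next round with probability at most $1/\rho$. Independent calls with probability $1/\rho$ are $\rho$-diffuse, however the base chooses its arms.

The error with slack $\theta\in[0,1]$ is
$$\mathrm{Err}_{S,\theta}=\sup_l\ \mathbb E\,\mathrm{dist}\big(\hat L_S,\ [L_{(1+\theta)S},\,L_S]\big).$$
Thus $\theta=0$ is exact estimation, and a lower bound for $\theta=1$ holds for every $\theta$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ln(KT)$. All our lower bounds allow the algorithm to know $S$.

## 3 Algorithms and Error Analysis

### 3.1 Loss Estimators

Draw independent uniform variables $U_t\in[0,1]$ and $A_t\in[K]$. The importance-weighted table at rate $q\in(0,1]$ is
$$x^{(q)}_t(a)=\frac Kq\,l_t(a)\,\mathbb 1\{U_t\le q,\ A_t=a\}.$$
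It is unbiased for $l$. To observe it on an interval, we probe $A_t$ in the rounds of that interval with $U_t\le q$. This also reveals all tables of lower rate there. We write $x^j=x^{(2^{-j})}$ and set
$$H=1+\lceil\log_2T\rceil,\qquad \Lambda=\ln(4KHT^3),\qquad v_j=8K2^j\Lambda .$$

### 3.2 Switching Penalties

For an interval $I$ and a price $\lambda\ge0$, let
$$V_I^\lambda(x)=\min_{\kappa\in[K]^I}\{x(\kappa)+\lambda\,\mathrm{sw}(\kappa)\}.$$
We omit $I$ when $I=[T]$. If $I$ is split into consecutive intervals $I'$ and $I''$, then restricting and concatenating sequences gives
$$V^\lambda_{I'}+V^\lambda_{I''}\le V_I^\lambda\le V^\lambda_{I'}+V^\lambda_{I''}+\lambda. \tag{1}$$

### 3.3 Independent Calls

We begin with the direct method.

> **Algorithm 1: Independent calls**
>
> Probe $A_t$ whenever $U_t\le1/\rho$. Output $\hat L_S=\min\{T,L_S(x^{(1/\rho)})\}$.

**Theorem 3.1.** *For every $S\in[T-1]$, Algorithm 1 has $\mathrm{Err}_{S,0}=\tilde O(\sqrt{S\rho KT})$. Every $\rho$-diffuse algorithm has*
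$$\mathrm{Err}_{S,1}=\tilde\Omega\big(\min\{T,\sqrt{S\rho KT}\}\big).$$

*Proof Sketch.* The full proof is in Appendix A.2. The upper bound follows from Bernstein's inequality. For the lower bound, we divide time into $S$ epochs and draw a hidden parameter for each. We use two priors that agree on $\Theta(\ln T)$ moments but give different expected losses to the best arm. The likelihood of an epoch's observations is a polynomial in the parameter. For a diffuse algorithm its coefficients decay geometrically, so the priors cannot be distinguished. ∎

A better choice of arms or a better estimator therefore cannot remove the product. The master has to change when it calls the base.

### 3.4 Calls in Bursts

We pad the table with zero rounds so that $T$ is a power of two. This changes no $L_s$. A *window* is a dyadic subinterval of $[T]$, and $I',I''$ denote the halves of a window $I$.

The master observes the whole horizon at a low rate and a few random windows at each higher rate. The estimator writes the penalized loss as a sum of corrections $D_I$, using higher rates for longer windows, and estimates this sum from the sampled windows.

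> **Algorithm 2: Calls in bursts**
>
> **Input:** $T$, $K$, $\rho$, and $\theta\in(0,1]$.
>
> **Initialization:** Let $J=\lceil\log_2(\rho H^2)\rceil$. If $v_J>T$, output $0$ without probing. Otherwise, for each window length $w$ and each $0\le j<J$, draw a list $\mathcal W_{w,j}$ of $\lfloor2^{j-J}T/w\rfloor$ independent uniform windows of length $w$.
>
> **Probe:** In round $t$, probe $A_t$ if $U_t\le2^{-J}$, or if $U_t\le2^{-j}$ and $t$ lies in a window of some $\mathcal W_{w,j}$.
>
> **Define corrections:** For each integer $\lambda\in[T]$, let $\eta=\theta\lambda/16$ and let $w_0$ be the least power of two with $w_0\ge\lambda$. For window lengths $w\ge w_0$, let $j(w)$ be the largest $j\in[J]$ with $v_jw\le\lambda\eta$, or $0$ if there is none. For $|I|\ge w_0$, put
> $$Y_I=V_I^{\lambda-2\eta}\big(x^{j(|I|)}\big)-\lambda/2 .$$
> If $|I|=w_0$, put $Z_I=D_I=Y_I$. Otherwise put
> $$D_I=\mathrm{clip}_{[0,2\lambda]}(Y_I-Z_{I'}-Z_{I''}),\qquad Z_I=Z_{I'}+Z_{I''}+D_I .$$
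>
> **Estimate their sum:** If $j(w)=J$, let $\hat D_w=\sum_{|I|=w}D_I$. Otherwise let $\hat D_w$ be $T/w$ times the average of $D_I$ over $\mathcal W_{w,j(w)}$, or $0$ if that list is empty. Let $\hat Z_\lambda=\sum_{w\ge w_0}\hat D_w$.
>
> **Output:** For $S\ge12/\theta$, output $\max_{\lambda\in[T]}(\hat Z_\lambda-\lambda S)$. For smaller $S$, output $L_S(x^J)$. Clip all outputs to $[0,T]$.

Since $j(w)$ is nonincreasing, $D_I$ is known once $I$ has been observed at rate $2^{-j(|I|)}$. So the algorithm uses only observed losses. It runs in polynomial time by dynamic programming.

**Theorem 3.2.** *Algorithm 2 probes each round with probability at most $1/\rho$. With probability at least $1-1/T$, simultaneously for all $S\in[T-1]$,*
$$L_{(1+\theta)S}-\Delta_S\le\hat L_S\le L_S+\Delta_S,$$
*where*
$$\Delta_S=O\Big(\sqrt{SKT\ln(KT)}+\sqrt{\rho KT/\theta}\,\ln^3(KT)\Big).$$
*Conversely, every algorithm with share $1/\rho$ has*
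$$\mathrm{Err}_{S,1}=\tilde\Omega\big(\min\{T,\sqrt{(S+\rho)KT}\}\big).$$

*Proof Sketch.* The full proof is in Appendix A.3.

**Error within a window.** Sampling noise costs $O(\theta\lambda)$ per switch and a further $O(\lambda)$ per window. The first cost amounts to a small change of price. Hence $Y_I$ lies, up to $\lambda$, between the penalized losses at two nearby prices.

**Error from sampling windows.** Those two losses may be far apart, so the differences $Y_I-Y_{I'}-Y_{I''}$ may be large. Recursive clipping keeps $Z_I$ between the same two bounds while forcing $|D_I|\le2\lambda$. Each window length then contributes $\tilde O(\sqrt{\rho KT/\theta})$, whatever the price.

**Overall error.** A splicing argument converts prices back into numbers of switches. The only error depending on $S$ comes from the full-rate table $x^0$ and from rounding the price. ∎

**Remark 3.3.** The probe rounds are chosen before play begins, so any algorithm for oblivious losses can be run on the remaining rounds. For $T>K$, Zhang (2026) gives one with expected regret $O(\sqrt{(S+1)KT}\ln^4T)$ for all $S$. The probes add at most $T/\rho$. For constant $\theta$, we obtain the following.

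- With $\rho=\sqrt{T/K}$, the agent keeps regret $\tilde O(\sqrt{SKT})$ and reports every $L_S$, with slack $\theta$, within $\tilde O(\sqrt{SKT}+K^{1/4}T^{3/4})$.
- With $\rho=(T/K)^{1/3}$, both regret and error are $\tilde O(\sqrt{SKT}+K^{1/3}T^{2/3})$.

The second share is, up to logarithms, the probability floor in the first algorithm of Kim and Yun (2025). At that share, independent calls give error $\tilde\Theta(\min\{T,S^{1/2}K^{1/3}T^{2/3}\})$. We claim optimality for a given share, and not for a given regret.

### 3.5 Estimation Without Slack

One might expect that a finer analysis would remove the slack from Theorem 3.2. No algorithm can do so.

**Theorem 3.4.** *With $\theta=\min\{1,(\rho K/T)^{1/3}\}$, Algorithm 2 satisfies, for all $S\in[T-1]$,*
$$\mathrm{Err}_{S,0}=\tilde O\big(\sqrt{SKT}+(\rho K)^{1/3}T^{2/3}\big).$$
*On the other hand, there is an absolute constant $c>0$ with the following property. For all sufficiently large $T$, all $K\ge\ln T$ and all $\rho\in[T^{1/2},T^{9/10}]$, there is $S\le\sqrt T$ such that every algorithm with share $1/\rho$ has*
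$$\mathrm{Err}_{S,0}\ge T^{c}\sqrt{\rho T}.$$

For example, take $K=\lceil\ln T\rceil$ and $\rho=\sqrt T$. With one percent slack, every $L_S$ with $S\le\sqrt T$ can be estimated within $\tilde O(T^{3/4})$. Without slack, some such $L_S$ forces error $T^{3/4+c}$.

*Proof Sketch.* The full proof is in Appendix A.4.

**Arms as registers.** The dynamic program for $V^\lambda$ stores one number per arm. Suitable losses make it copy a number or take the minimum of two. With $d+2$ arms, it evaluates a depth-$d$ recursion of the form $W=\min\{0,\sum_iW_i-\text{const}\}$.

**Hiding the signal.** At each level, the parent's parameter changes the spread of the children's parameter but not its mean. The minimum responds to spread at first order, whereas the likelihood responds only at second order. We distribute the change over many scales, so that a probe is informative about only a few of them.

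**Overall error.** Relative to the squared signal, each level reduces the information per probe by a factor of four. Taking $d=\Theta(\ln T)$ gives a polynomial loss. ∎

## 4 Conclusion

We determined, up to logarithms, how well a base with share $1/\rho$ can evaluate switching strategies when $S$ is resolved up to a constant factor. The error is $\sqrt{S\rho KT}$ under independent calls and $\sqrt{(S+\rho)KT}$ under the best schedule. Exact evaluation is polynomially harder. We have not determined its exponent: the constant $c$ in our proof is very small, and the two bounds in Theorem 3.4 do not match.

## A Appendix

### A.1 Auxiliary Facts

**Concentration.** Fix a rate $q$ and let $v=8K\Lambda/q$. The entries of $x^{(q)}$ lie in $[0,K/q]$, have variance at most $K/q$, and are independent across rounds. By Bernstein's inequality, with probability at least $1-2KT^2e^{-\Lambda}$, all arms $a$ and intervals $I$ satisfy
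$$\Big|\sum_{t\in I}\big(x^{(q)}_t(a)-l_t(a)\big)\Big|\le\tfrac12\big(\sqrt{v|I|}+v\big). \tag{2}$$
Summing over the segments of a sequence and applying Cauchy–Schwarz gives
$$|L_s(x^{(q)})-L_s|\le\sqrt{v(s+1)T}\qquad\text{whenever }v(s+1)\le T. \tag{3}$$
When $v(s+1)>T$, any output in $[0,T]$ already has error below $\sqrt{v(s+1)T}$.

**Random tables.** A worst-case error bound also holds on average over random tables. Suppose that, given a table of means $\mu$, the losses are independent Bernoulli variables. At most $(KT)^{2S+1}$ sequences have at most $2S$ switches. The sub-Gaussian maximal inequality therefore gives
$$\mathbb E\max_{s\le2S}|L_s(l)-L_s(\mu)|\le\xi:=\sqrt{2ST\ln(KT)}. \tag{4}$$

**Two-point bound.** The *transcript* is the record of probes and outcomes. Given the transcript so far, the law of the algorithm's next decision does not depend on the table. Suppose two priors give transcript laws $P,Q$ with $\mathrm{KL}(P\|Q)\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Hence, for all real $y,y'$,
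$$\mathbb E_P|\hat L_S-y|+\mathbb E_Q|\hat L_S-y'|\ge|y-y'|/2. \tag{5}$$
We will also use that $-\frac12\ln(1-4\gamma^2)\le3\gamma^2$ for $0\le\gamma\le1/4$.

### A.2 Proof of Theorem 3.1

The upper bound is (3) with $q=1/\rho$. For the lower bound, write $\Delta=\mathrm{Err}_{S,1}$. We use $S$ epochs of length $n=\lfloor T/S\rfloor\ge T/(2S)$, followed by zero losses.

**A preliminary bound.** Toss a fair coin $z_t\in\{0,1\}$ in each round of the epochs. Under one prior, every arm has loss $z_t$. Under another, arm 1 has loss $z_t$ and all other arms have loss $1-z_t$. The transcripts have the same law.

Under the first prior, $\mathbb EL_{2S}=Sn/2$. Under the second, Khintchine's inequality gives $\mathbb EL_S\le Sn/2-\frac S2\sqrt{n/2}$. So every algorithm, diffuse or not, satisfies
$$\Delta\ge\sqrt{ST}/8,\qquad\text{and hence}\qquad \xi+1=O\big(\Delta\sqrt{\ln(KT)}\big). \tag{6}$$

**Two priors.** Let $k=\lceil\log_2(6T^2)\rceil$ and let $X+k\sim\mathrm{Bin}(2k,1/2)$. Conditioning on the parity of $X$ gives two laws with
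$$\mathbb E_{\rm even}f(X)-\mathbb E_{\rm odd}f(X)=2\cdot4^{-k}\sum_{i=-k}^k(-1)^i\binom{2k}{k+i}f(i).$$
Up to sign, the sum is a central difference of order $2k$. It vanishes for polynomials of degree below $2k$. The second difference of $|i|$ is $2\cdot\mathbb 1\{i=0\}$. Together with $\binom{2k}k4^{-k}\ge1/(2\sqrt k)$, this gives
$$\mathbb E_{\rm odd}|X|-\mathbb E_{\rm even}|X|=\binom{2k-2}{k-1}4^{1-k}\ge\frac1{2\sqrt k},\qquad \mathbb P_{\rm even}(X=0)\ge\frac1{\sqrt k}.$$

Let $\gamma=\min\{1/4,\sqrt{\rho K/(96k^3n)}\}$. Each epoch receives an independent $X$, always even under one prior and always odd under the other. Its Bernoulli means are constant in time and are chosen as follows.

- *Few arms, $K<4k^3$.* Put $u=X/k$. Arm 1 has mean $\frac12-\gamma u$ and the others have mean $\frac12$.
- *Many arms, $K\ge4k^3$.* Put $u=(X/k)^2$. Each arm independently has mean $\frac12-\gamma$ with probability $p=k^3u/K$, and mean $\frac12$ otherwise.

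In both cases $|u|\le1$, and the priors agree on the moments of $u$ of order below $k$.

The expected smallest mean differs between the priors by at least $\gamma/(4k^{3/2})$. For few arms, this follows from $\mathbb Eu^+=\mathbb E|X|/(2k)$. For many arms, the probability that all means equal $\frac12$ is $1$ if $X=0$ and at most $e^{-k}$ otherwise, so the difference is at least $\gamma(k^{-1/2}-e^{-k})$.

**The likelihood at complex parameters.** Fix the transcript before an epoch. The probability $P_u(\omega)$ of the epoch's transcript $\omega$ is a polynomial in $u$. Under $P_0$, all outcomes are fair coins. We claim that
$$\sum_\omega|P_u(\omega)|=\mathbb E_0|P_u/P_0|\le e\qquad\text{for complex }|u|=2. \tag{7}$$

For few arms, a probe of arm 1 multiplies $P_u/P_0$ by $1\pm2\gamma u$. The average modulus of this factor is at most $\sqrt{1+16\gamma^2}\le1+8\gamma^2$. Diffuseness bounds the left side of (7) by $(1+8\gamma^2/\rho)^n\le e$.

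For many arms, $P_u/P_0=\prod_a(1+p(M_a-1))$. Here $M_a$ starts at $1$ and is multiplied by $1\pm2\gamma$ at each probe of arm $a$. We have $|p|=2k^3/K\le1/2$. Define
$$\psi(M)=1+\mathrm{Re}(p)(M-1)+8|p|(M-1-\ln M).$$
We use two elementary inequalities, valid for complex $z$ and real $y>-1$:
$$|1+z|\le1+\mathrm{Re}\,z+\min\{|z|^2/2,\,2|z|\},\qquad y-\ln(1+y)\ge\tfrac14\min\{y^2,|y|\}.$$
They imply $|1+p(M-1)|\le\psi(M)$ and $\psi(M)\ge1-|p|\ge1/2$.

Under $P_0$, each $M_a$ is a martingale. A probe of $a$ therefore increases $\psi(M_a)$ in conditional expectation by at most $24|p|\gamma^2\le48|p|\gamma^2\psi(M_a)$. Since $\psi(1)=1$, diffuseness gives
$$\mathbb E_0\prod_a\psi(M_a)\le\Big(1+\frac{96k^3\gamma^2}{\rho K}\Big)^n\le e .$$
This proves (7).

**Overall error.** Write $P_u(\omega)=\sum_ic_i(\omega)u^i$. Cauchy's formula and (7) give $\sum_\omega|c_i(\omega)|\le e2^{-i}$. The terms with $i<k$ cancel between the priors, so the two conditional laws of the epoch's transcript are within $6\cdot2^{-k}$ in total variation.

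Coupling epoch by epoch, the full transcripts are within $6S2^{-k}\le1/T$. The two expectations of $\hat L_S$ thus differ by at most $1$.

Let $G=\sum_t\min_a\mu_t(a)$. Under either prior, $\mathbb EL_S\le\mathbb EG$, and $\mathbb EL_{2S}\ge\mathbb EG-\xi$ by (4). Therefore
$$2\Delta+\xi+1\ge\frac{Sn\gamma}{4k^{3/2}}=\tilde\Omega\big(\min\{T,\sqrt{S\rho KT}\}\big).$$
Now (6) completes the proof. ∎

### A.3 Proof of Theorem 3.2

The function $S\mapsto L_S$ need not be convex. The following lemma shows that penalization loses at most three switches.

**Lemma A.1.** *For every nonnegative table $x$ and integer $s\ge1$, there is $\lambda\ge0$ with $V^\lambda(x)-\lambda s\ge L_{s+3}(x)$.*

*Proof.* Let $\lambda$ maximize the concave piecewise linear function $V^\lambda-\lambda s$ on $[0,\infty)$. Its right derivative there is nonpositive, so some sequence $\kappa$ attaining $V^\lambda$ has $\mathrm{sw}(\kappa)\le s$. If $\lambda=0$, this proves the claim.

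Otherwise the left derivative is nonnegative, so some $\kappa'$ attaining $V^\lambda$ has $\mathrm{sw}(\kappa')\ge s$. If $\mathrm{sw}(\kappa')\le s+3$, then $L_{s+3}(x)\le x(\kappa')\le V^\lambda-\lambda s$.

In the remaining case, change $\kappa$ into $\kappa'$ one round at a time, from left to right. Each step changes the number of switches by at most two. So some intermediate splice $\pi$ has $s+2$ or $s+3$ switches.

The splice $\pi$ and the complementary splice have total penalized loss at most $2V^\lambda+2\lambda$, and each has penalized loss at least $V^\lambda$. Hence $x(\pi)\le V^\lambda+2\lambda-\lambda(s+2)=V^\lambda-\lambda s$. ∎

If $v_J>T$, the error is at most $T\le\sqrt{v_JT}$ and the upper bound holds. Assume from now on that $v_J\le T$, so that $1\le J\le H-1$.

**The share.** The list $\mathcal W_{w,j}$ causes a probe in a given round with probability at most $(2^{j-J}T/w)(w/T)2^{-j}=2^{-J}$. The total probability is at most $2^{-J}(1+HJ)\le2^{-J}H^2\le1/\rho$.

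**Error within a window.** With probability at least $1-1/(2T)$, inequality (2) holds for all of $x^0,\dots,x^J$. Condition on values of $(U_t,A_t)_t$ for which it does. The lists of windows remain independent and uniform.

Fix $\lambda$, and write $\overline V_I=V^\lambda_I(x^0)$ and $\underline V_I=V_I^{\lambda-4\eta}(x^0)$. Let $|I|=w\ge w_0$ and $j=j(w)$.

If $j\ge1$, then $v_jw\le\lambda\eta$ and hence $v_j\le\eta$. On a segment of length $n$, the sums of $x^j$ and $x^0$ along any arm differ by at most
$$\sqrt{v_jn}+v_j\le2\eta+v_jn/(4\eta).$$
Summing over segments, every $\kappa\in[K]^I$ satisfies
$$|x^j(\kappa)-x^0(\kappa)|\le2\eta\,\mathrm{sw}(\kappa)+2\eta+\lambda/4\le2\eta\,\mathrm{sw}(\kappa)+\lambda/2 .$$
This is also true for $j=0$. Consequently,
$$\underline V_I-\lambda\le Y_I\le\overline V_I. \tag{8}$$

**Clipping preserves these bounds.** We prove by induction on $|I|$ that
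$$\underline V_I-\lambda\le Z_I\le\overline V_I. \tag{9}$$
For $|I|=w_0$, this is (8). For a longer window, the definition of $D_I$ gives
$$\min\{Y_I,\ Z_{I'}+Z_{I''}+2\lambda\}\le Z_I\le\max\{Y_I,\ Z_{I'}+Z_{I''}\}.$$
By the induction hypothesis and (1),
$$Z_{I'}+Z_{I''}\le\overline V_I,\qquad Z_{I'}+Z_{I''}+2\lambda\ge\underline V_{I'}+\underline V_{I''}\ge\underline V_I-\lambda .$$
Together with (8), this proves (9).

Since $\sum_ax^0_t(a)\le K$, some constant sequence has $x^0$-loss at most $|I|$ on $I$. For $|I|=w_0<2\lambda$, inequality (8) therefore gives $-\lambda\le D_I\le2\lambda$. Thus $|D_I|\le2\lambda$ for every window. Also, $Z_{[T]}=\sum_ID_I$.

**Error from sampling windows.** If $j(w)=J$, then $\hat D_w$ is exact. Otherwise let $j=j(w)$. Maximality of $j$ gives $2v_jw>\theta\lambda^2/16$, so
$$|D_I|\le B:=12\sqrt{v_jw/\theta}.$$
Let $m=2^{j-J}T/w$, and note that $(T/w)B/\sqrt m=12\sqrt{v_JT/\theta}$.

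If $m<1$, the list is empty and the error is at most $(T/w)B\le12\sqrt{v_JT/\theta}$. If $m\ge1$, then $m$ is an integer. Hoeffding's inequality bounds the error by $12\sqrt{2\Lambda v_JT/\theta}$, except with probability $2e^{-\Lambda}$.

Take a union bound over the at most $TH$ pairs $(\lambda,w)$. Except with probability $1/(2T)$, all $\lambda\in[T]$ satisfy
$$|\hat Z_\lambda-Z_{[T]}|\le E:=12H\sqrt{2\Lambda v_JT/\theta}=O\big(H^2\Lambda\sqrt{\rho KT/\theta}\big). \tag{10}$$

**Overall error.** For $S<12/\theta$, inequality (3) bounds the error by $\sqrt{13v_JT/\theta}\le E$. Now let $S\ge12/\theta$. By (9) and (10), every $\lambda$ satisfies
$$\hat Z_\lambda-\lambda S\le V^\lambda(x^0)-\lambda S+E\le L_S(x^0)+E .$$

For the other direction, let $s=\lceil(1+\theta/2)(S+1)\rceil$, so that $s+3\le(1+\theta)S$. Let $\lambda^*$ be the price given by Lemma A.1 for $x^0$ and $s$. Since $V^{\lambda^*}(x^0)\le T$, we have $\lambda^*\le T/s$.

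The integer $\lambda=\lfloor(1+\theta/2)\lambda^*\rfloor+1$ therefore lies in $[T]$. It satisfies
$$\lambda-4\eta=(1-\theta/4)\lambda\ge\lambda^*,\qquad \lambda(S+1)\le\lambda^*s+S+1 .$$
Hence
$$\hat Z_\lambda-\lambda S\ge V^{\lambda^*}(x^0)-\lambda(S+1)-E\ge L_{(1+\theta)S}(x^0)-(S+1)-E .$$
Applying (3) to $x^0$ proves the upper bound.

**Lower bound.** Let $\Delta=\mathrm{Err}_{S,1}$. Every algorithm is $1$-diffuse, so Theorem 3.1 gives $\Delta=\tilde\Omega(\min\{T,\sqrt{SKT}\})$.

Next, let all losses be independent fair coins. Some arm is probed at most $T/(\rho K)$ times in expectation. As an alternative, lower its mean by $\gamma=\min\{1/4,\sqrt{\rho K/(6T)}\}$. The divergence between the transcript laws is at most $3\gamma^2T/(\rho K)\le1/2$.

Apply (5) with $y=T/2$ and $y'=T/2-\gamma T$. Together with (4), this gives $\Delta+\xi\ge\gamma T/4$. By (6), $\Delta=\tilde\Omega(\min\{T,\sqrt{\rho KT}\})$. The two bounds together prove the claim. ∎

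### A.4 Proof of Theorem 3.4

For the upper bound, take a sequence with $S'$ switches, where $S<S'\le(1+\theta)S$. Absorb its $S'-S$ shortest segments into the remaining ones. This leaves at most $S$ switches and changes at most $\theta T$ rounds. So $L_S-L_{(1+\theta)S}\le\theta T$, and Theorem 3.2 gives the claim.

The lower bound rests on the following lemma. In its proof, $C$ denotes absolute constants. We use the Burkholder–Rosenthal inequality (Burkholder, 1973): a martingale $f$ with $f_0=0$ and increments $d_i$ satisfies
$$\mathbb E\max_if_i^4\le C\,\mathbb E\Big[\Big(\sum_i\mathbb E[d_i^2\mid\mathcal F_{i-1}]\Big)^2+\sum_id_i^4\Big].$$

**Lemma A.2.** *Let $\phi_1,\dots,\phi_b$ be martingale differences with $|\phi_i|\le1/2$, and put*
$$\Gamma(s)=\tfrac12\prod_i(1+s\phi_i)+\tfrac12\prod_i(1-s\phi_i)-1 .$$
*There is an absolute constant $C_0\geq1$ such that*
$$\sum_{j\ge0}4^j\,\mathbb E\,\frac{\Gamma(2^{-j})^2}{2+\Gamma(2^{-j})}\le C_0\,\mathbb E\sum_i\phi_i^2 .$$

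*Proof.* Let $a_i=\mathbb E[\phi_i^2\mid\mathcal F_{i-1}]$ and $A=\sum_ia_i$. Fix $s\in(0,1]$. Define $g_i$ and $o_i$ by $1+g_i\pm o_i=\prod_{k\le i}(1\pm s\phi_k)$. Then $g_b=\Gamma(s)$ and $|o_i|\le1+g_i$. Both sequences are martingales starting at zero, with
$$g_i=g_{i-1}+s\phi_io_{i-1},\qquad o_i=o_{i-1}+s\phi_i(1+g_{i-1}).$$

Let $\tau$ be the first $i<b$ at which $g_i>1$ or $s^2(a_1+\dots+a_{i+1})>1$, and let $\tau=b$ if there is none. This is a stopping time. For $i\le\tau$ we have $1+g_{i-1}\le2$, so $g_\tau\le2$. Moreover,
$$\alpha:=s^2\sum_{i\le\tau}a_i\le\min\{1,s^2A\}.$$

Put $R_s=\mathbb E[\min\{1,s^2A\}^2+s^4A]$. The Burkholder–Rosenthal inequality gives $\mathbb E\max_{i\le\tau}o_i^4\le CR_s$. Therefore
$$\mathbb Eg_\tau^2=\mathbb E\sum_{i\le\tau}s^2a_io_{i-1}^2\le\tfrac12\mathbb E\alpha^2+\tfrac12\mathbb E\max_{i\le\tau}o_i^4\le CR_s .$$
It follows that $\mathbb P(\tau<b)\le\mathbb Eg_\tau^2+\mathbb P(s^2A>1)\le CR_s$.

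Since $g_b\ge-1$, the ratio $g_b^2/(2+g_b)$ is at most both $g_b^2$ and $2+g_b$. Optional stopping gives
$$\mathbb E\frac{g_b^2}{2+g_b}\le\mathbb Eg_\tau^2+\mathbb E\big[(2+g_\tau)\mathbb 1\{\tau<b\}\big]\le CR_s .$$
Finally, splitting the sum at $4^j=A$ shows that
$$\sum_{j\ge0}4^j\big(\min\{1,4^{-j}A\}^2+16^{-j}A\big)\le4A .$$
Taking expectations proves the lemma. ∎

**Parameters.** Fix the absolute constants
$$r=\lceil256C_0\rceil,\qquad\beta=2^{-r}/8,\qquad b=2/\beta^4 .$$
Let $d$ be the largest integer with $8(4b/\beta)^d\le T^{1/20}$. For large $T$, we have $d=\Theta(\ln T)$ and $d+2\le K$. Put
$$\lambda=\lceil\sqrt T\rceil,\qquad\gamma=(2b)^{-d}/16 .$$
We use arms $0,\dots,d+1$. Any other arms have loss $1$ throughout and can be ignored.

**A recursive random value.** A *gadget* has a height $h\le d$, a parameter $u\in[-1,1]$ and a random value $W$.

At height $0$, let $W=\pm2\lambda\gamma$ with probabilities $\frac12(1\pm u/2)$.

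At height $h\ge1$, draw $j$ uniformly from $\{0,\dots,r-1\}$. With probability $\frac12(1+u2^{j-r})$, put $z=0$. Otherwise put $z=\pm2^{-j}$ with a fair sign. Draw $b$ independent gadgets of height $h-1$ and parameter $z$, with values $W_1,\dots,W_b$, and let
$$W=\min\Big\{0,\ \sum_{i=1}^b(W_i-\bar w_{h-1})\Big\}.$$
Here $\bar w_h$ denotes the mean value at height $h$ and parameter $0$.

The law of a gadget is affine in $u$, so $\mathbb E_uW=\bar w_h+u\sigma_h$ for some $\sigma_h$. We claim that
$$\sigma_h\ge(\beta b)^h\lambda\gamma,\qquad\mathrm{Var}_u(W)\le2\sigma_h^2/\beta^2. \tag{11}$$
At height $0$, we have $\sigma_0=\lambda\gamma$ and the variance is at most $4\sigma_0^2$.

For the induction step, let $X=\sum_i(W_i-\bar w_{h-1})/(b\sigma_{h-1})$. Given $z$, it has mean $z$ and variance at most $2/(\beta^2b)=\beta^2$. So $f(z)=\mathbb E[\min\{0,X\}\mid z]$ is within $\beta$ of $\min\{0,z\}$. Hence
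$$\sigma_h=\frac{b\sigma_{h-1}}{2r}\sum_{j<r}2^{j-r}\Big(f(0)-\frac{f(2^{-j})+f(-2^{-j})}2\Big)\ge\beta b\sigma_{h-1},$$
because each bracket is at least $2^{-j}/2-2\beta\ge2^{-j}/4$. Also, $\mathbb E_uW^2\le2b^2\sigma_{h-1}^2\le2\sigma_h^2/\beta^2$. This proves (11).

**Arms as registers.** We now encode gadgets in a table of Bernoulli means $\mu$. A *block* with vector $y\in[-\lambda,\lambda]^{d+2}$ consists of $2\lambda$ rounds in which arm $a$ has mean $\frac12+y(a)/(2\lambda)$.

At a block boundary $t$, define
$$F(a)=\min_{\kappa}\{\mu(\kappa)+\lambda\,\mathrm{sw}(\kappa a)\}-t/2 .$$
Here $\kappa$ ranges over sequences on the first $t$ rounds, and $\kappa a$ is $\kappa$ with $a$ appended. Initially $F=0$.

Optimal sequences can be taken constant on blocks. Indeed, using throughout a block the cheapest arm visited there increases neither the loss nor the number of switches. So a block performs the update
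$$F(a)\leftarrow\min\Big\{F(a)+y(a),\ \lambda+\min_{a'}\big(F(a')+y(a')\big)\Big\}. \tag{12}$$

Suppose the *spread* $\max F-\min F$ is at most $\lambda/2$. Writing $e_a$ for the unit vectors, we obtain three instructions from (12).

- $\mathrm{ADD}(y)$ is the block $ye_0$. It adds $y$ to $F(0)$, provided the resulting spread is at most $\lambda$.
- $\mathrm{MIN}(a\to a')$ is the block $\frac\lambda2(e_{a'}-e_a)$ followed by $\frac\lambda2(e_a-e_{a'})$. It sets $F(a')$ to $\min\{F(a),F(a')\}$.
- $\mathrm{COPY}(a\to a')$ is the block $\lambda e_{a'}-\frac\lambda2e_a$ followed by $\frac\lambda2(e_a-e_{a'})$. It sets $F(a')$ to $F(a)$.

To verify the last two, note that their first block makes $a$ a minimizer. The cap in (12) is then the old $F(a)+\lambda/2$, and it can affect only $a'$. After the second block, every register other than $a'$ has its old value.

For each register we keep a sequence that attains it. Moving a value from $a$ to $a'$ adds exactly one switch to that sequence. A *round trip* on $a$ is $\mathrm{COPY}(a\to d+1)$ followed by $\mathrm{COPY}(d+1\to a)$. It preserves $F(a)$ and adds two switches.

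**Encoding a gadget.** A gadget of height $0$ is encoded by $\mathrm{ADD}(W)$. A gadget of height $h\ge1$ is encoded as follows.

1. Perform $\mathrm{COPY}(0\to h)$.
2. If $h=1$, make one round trip on arm $0$. If $h\ge2$, make $b^{h-1}-1$ round trips on arm $h$.
3. Encode the $b$ children in order.
4. Perform $\mathrm{ADD}(-b\bar w_{h-1})$ and then $\mathrm{MIN}(h\to0)$.

The children do not write to register $h$. By induction, the encoding adds $W$ to $F(0)$. For $h\ge1$, it adds exactly $2b^{h-1}$ switches to the sequence kept for register $0$, whichever term attains the final minimum.

It remains to check the spread. By induction, at the instruction boundaries within a gadget of height $h$, the value $F(0)$ stays within $2\lambda\gamma(2b)^h$ of its starting value. For $h=d$, this bound is $\lambda/8$.

When gadgets of height $d$ are concatenated, each of them writes to every register. So every register holds a value that $F(0)$ took during the current or the preceding gadget of height $d$. The spread is therefore at most $\lambda/2$, as required.

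**The instance.** A gadget of height $d$ uses at most $b^d+9db^{d-1}\le2db^d$ blocks. Concatenate
$$m=\Big\lfloor\frac T{8db^d\lambda}\Big\rfloor\ge\frac T{16db^d\lambda}$$
independent gadgets of height $d$ with a common parameter $u$. They occupy at most $T/2$ rounds. Append $\mathrm{ADD}(-\lambda/2)$, which makes register $0$ a minimizer. Give arms $0,\dots,d+1$ mean $\frac12$ in all remaining rounds.

Let $S=2mb^{d-1}\le\sqrt T$. Then $V^\lambda(\mu)$ is attained by a sequence with exactly $S$ switches. Writing $W_1,\dots,W_m$ for the values of the gadgets, we obtain
$$L_S(\mu)=V^\lambda(\mu)-\lambda S=\frac{T-\lambda}2-\lambda S+\sum_{i=1}^mW_i. \tag{13}$$

**Information per probe.** Consider any probing rule applied to an encoded gadget of height $h$. Let $Q_u$ be the law of its transcript and $N$ its number of probes. We claim that
$$Q_u=(1+u\phi)Q_0,\qquad|\phi|\le\tfrac12,\qquad\mathbb E_{Q_0}\phi^2\le\iota_h\,\mathbb E_{Q_0}N, \tag{14}$$
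where $\iota_h=2\gamma^2(\beta^2/4)^h$.

At height $0$, let $\epsilon$ be the sign of $W$. Then $\phi=\frac12\mathbb E_0[\epsilon\mid\text{transcript}]$. Comparing with fair coins, the mutual information between $\epsilon$ and the transcript is at most $4\gamma^2\mathbb E_{Q_0}N$. By Pinsker's inequality, it is at least $2\mathbb E_{Q_0}\phi^2$. This proves the base case.

At height $h\ge1$, let $P_z$ be the transcript law given the children's parameter $z$. The children occupy consecutive time intervals and are independent given $z$. All other blocks have fixed means. Apply (14) to each child, conditionally on the earlier transcript. This gives
$$P_z=P_0\prod_{i=1}^b(1+z\phi_i),$$
where the $\phi_i$ are martingale differences under $P_0$ with $|\phi_i|\le\frac12$ and $\mathbb E_{P_0}\sum_i\phi_i^2\le\iota_{h-1}\mathbb E_{P_0}N$.

Write $\Gamma_j=\Gamma(2^{-j})$. Averaging over $z$ gives
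$$Q_u=P_0\cdot\frac1{2r}\sum_{j<r}\big(2+\Gamma_j-u2^{j-r}\Gamma_j\big).$$
So $Q_u=(1+u\phi)Q_0$ with
$$\phi=-\frac{\sum_{j<r}2^{j-r}\Gamma_j}{\sum_{j<r}(2+\Gamma_j)} .$$
Since $\Gamma_j\ge-1$, we have $|\phi|\le1/2$ and $Q_0\ge P_0/2$. Cauchy–Schwarz and Lemma A.2 now give
$$\mathbb E_{Q_0}\phi^2\le\frac{4^{-r}}{2r}\sum_{j<r}4^j\,\mathbb E_{P_0}\frac{\Gamma_j^2}{2+\Gamma_j}\le\frac{C_04^{-r}}r\,\iota_{h-1}\,\mathbb E_{Q_0}N .$$
As $C_04^{-r}/r=64C_0\beta^2/r\le\beta^2/4$, this proves (14).

**Overall error.** Compare the instances with parameters $0$ and
$$u=\frac{2^d}{2\gamma\beta^d}\sqrt{\rho/T}=8(4b/\beta)^d\sqrt{\rho/T}.$$
Since $\rho\le T^{9/10}$, we have $u\le1$. Recall that $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$. By (14) and the chain rule over the $m$ gadgets, the divergence of the first transcript law from the second is at most $u^2\iota_dT/\rho=1/2$.

By (11) and (13), the two expectations of $L_S(\mu)$ differ by
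$$m\sigma_du\ge\frac{T\gamma\beta^d}{16d}\,u=\frac{2^d}{32d}\sqrt{\rho T}.$$

Under either parameter, the $W_i$ are independent and satisfy $|W_i|\le\lambda/8$. So $L_S(\mu)$ has standard deviation at most $\sqrt m\,\lambda/8\le T^{3/4}$. By (4), applied to the $d+2$ relevant arms, $\mathbb E|L_S(l)-L_S(\mu)|=O(T^{3/4}\sqrt{\ln T})$.

Apply (5) with $y,y'$ equal to the two expectations of $L_S(\mu)$. This gives
$$\mathrm{Err}_{S,0}\ge\frac{2^d}{128d}\sqrt{\rho T}-O\big(T^{3/4}\sqrt{\ln T}\big).$$
Since $\rho\ge\sqrt T$ and $d=\Theta(\ln T)$, the right side is at least $T^c\sqrt{\rho T}$ for an absolute constant $c>0$ and all large $T$. ∎
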